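# The Approximation Threshold of Capacitated k-Center with Vertex Weights Is n/log² n under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

In the capacitated $k$-center problem with vertex weights, the $n$ points of a metric space are assigned to $k$ centers of limited capacity so as to minimize the largest weighted distance. Kumar (FSTTCS 2016) proved that a ratio of $n^{1-\epsilon}$ is NP-hard to achieve, gave an $n$-approximation, and asked whether the gap can be narrowed. We close it under the Exponential Time Hypothesis (ETH). If ETH holds, no polynomial-time algorithm has ratio $o(n/\log^2 n)$, even when every capacity is 3. Conversely, for every fixed $\epsilon>0$, we give a polynomial-time $(\epsilon n/\log^2 n)$-approximation for arbitrary hard capacities.

Both bounds come from a trade-off between time and ratio. For fixed $\delta>0$ and $n^{1/2+\delta}\le\alpha\le n$, we compute an $\alpha$-approximation in time $2^{O(n/(\alpha\log\alpha))}$ times a polynomial. Under ETH and mild regularity conditions on $\alpha$, this exponent is optimal up to a constant factor whenever it exceeds a sufficiently large multiple of $\log n$.

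**Keywords and phrases** capacitated clustering, priority $k$-center, approximation threshold, Exponential Time Hypothesis

## 1 Introduction

The $k$-center problem asks for $k$ points of a metric space such that the largest distance from a point to its center is as small as possible. It has 2-approximations due to Gonzalez [11] and to Hochbaum and Shmoys [12], and any smaller constant is NP-hard to achieve [13].

Two extensions have been studied at length. In the *capacitated* problem, a center can serve only a prescribed number of points. Khuller and Sussmann [15] obtained ratio 6 for uniform capacities. For arbitrary capacities, Cygan, Hajiaghayi and Khuller [7] obtained the first constant ratio, and An et al. [1] reduced it to 9. In the problem with *vertex weights*, also called priority $k$-center, the distance travelled by each point is multiplied by its weight. Here ratio 2 is still attainable [17, 18], and constant ratios are known even with outliers [2].

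Kumar [16] discovered that the two extensions together are far harder than either alone. For every $\epsilon>0$, the combined problem is NP-hard to approximate within $n^{1-\epsilon}$, even with a uniform capacity that is a sufficiently large constant. He also gave an $n$-approximation and left the gap between the two bounds as an open problem. To our knowledge, these have remained the best bounds for solutions that respect both $k$ and the capacities.

For problems this hard, it is natural to ask how the achievable ratio depends on the running time. Such trade-offs have been studied for independent set, coloring, bandwidth and other problems [3, 4, 5, 8].

### Our results and techniques

We determine the polynomial-time approximation threshold under ETH.

- If ETH holds, there is no polynomial-time $o(n/\log^2 n)$-approximation, even with uniform capacity 3 (Theorem 5).
- For every fixed $\epsilon>0$, there is a deterministic polynomial-time $(\epsilon n/\log^2 n)$-approximation for arbitrary weights and hard capacities (Corollary 12).

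More generally, for fixed $\delta>0$ and $n^{1/2+\delta}\le\alpha\le n$, ratio $\alpha$ is achievable in time $2^{O(n/(\alpha\log\alpha))}$ times a polynomial (Theorem 11). Theorem 4 gives a matching ETH lower bound when $\alpha$ is well behaved and the exponent is at least a large constant times $\log n$.

Our hardness assumption is stronger than Kumar's, and some such strengthening appears unavoidable. By Theorem 11, NP-hardness of any ratio $n^{1-o(1)}$ would give subexponential algorithms for all of NP.

The lower bound uses Kumar's gadget, whose arms have geometrically increasing edge lengths. His analysis already shows that a gap of $w$ costs $O(w\log w)$ vertices per set. We simplify the gadget so that capacity 3 suffices, and we allow $w$ to be exponential in the size of the formula.

The main work is the algorithm, which shows that this cost of $w\log w$ is inherent for large gaps. Once the optimum is guessed, each vertex has a ball in which it must be served. If these balls were laminar, a greedy algorithm would be exact. We therefore partition the metric hierarchically and treat in two ways the vertices whose balls are cut.

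If a ball is cut by a cluster too large for its vertex to cross, we guess on which side the vertex is served. By choosing the size of each cluster locally, from among $\Theta(\log n)$ scales, we need only $O(n/(\alpha\log n))$ such bits.

If a ball is cut only by clusters that its vertex can cross, we merge those clusters. A merged cluster can have a very large diameter, so the greedy algorithm may send the vertex too far. We repair this by shifting assignments along a chain of *helper* vertices reserved in advance.

Several ingredients have precedents. The greedy step is a laminar form of Kumar's $n$-approximation. Shifting load through neighbouring vertices is in the spirit of Khuller and Sussmann [15]. Our covering lemma combines the primal-dual selection of balls of Charikar and Panigrahy [6] with random radii and telescoping volume ratios, as used by Fakcharoenphol, Rao and Talwar [9].

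## 2 Problem statement

An instance $I$ of the capacitated $k$-center problem with vertex weights (CkCW) consists of:

- a set $V$ of $n$ vertices with a rational metric $d$, in which distinct vertices may be at distance zero;
- capacities $L:V\to\mathbb Z_{\ge0}$ and weights $W:V\to\mathbb Q_{\ge0}$;
- an integer $k\le n$.

A solution is a set $S\subseteq V$ with $|S|\le k$ and a map $h:V\to S$ with $|h^{-1}(v)|\le L(v)$ for all $v\in S$. Its cost is $\max_j W(j)\,d(j,h(j))$. As in [16], a center need not be assigned to itself. We assume that a solution exists, that is, the $k$ largest capacities sum to at least $n$.

We write $|I|$ for the encoding length and $B(x,r)=\{v\in V:d(x,v)\le r\}$. For a numerical function $f$ on $V$, we put $f(X)=\sum_{v\in X}f(v)$. Logarithms are binary and algorithms are deterministic.

By the sparsification lemma [14], ETH implies the following statement, which is the form we use.

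> There is $\gamma>0$ such that satisfiability of CNF formulas with $m$ clauses, each on three distinct variables, cannot be decided in time $O(2^{\gamma m})$.

## 3 Hardness of approximation

Like [7, 16], we reduce from Exact Cover by 3-Sets (EC3S). Given a family $\mathcal F$ of three-element subsets of a universe $\mathcal U$, the question is whether some subfamily partitions $\mathcal U$. We need instances of linear size, which a variant of the textbook reduction [10] provides.

▶ **Lemma 1.** *A formula with $m$ clauses, each on three distinct variables, can be transformed in polynomial time into an equivalent EC3S instance with $12m$ elements and $13m$ sets.*

**Proof.** Index the occurrences of each variable cyclically. For occurrence $l$, create four elements $b_l,b'_l,y_l,\bar y_l$ and the two sets $\{b_l,b'_l,\bar y_l\}$ and $\{b'_l,b_{l+1},y_l\}$. The elements $b_l,b'_l$ will occur in no other sets. For each variable, an exact cover must therefore use either all sets of the first kind or all sets of the second kind. The first choice leaves the elements $y_l$ uncovered and means *true*. The second leaves the elements $\bar y_l$ uncovered and means *false*.

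For each clause and each of its seven satisfying assignments, add the set of the three elements $y$ or $\bar y$ that describe this assignment at the occurrences in the clause. The three uncovered elements of a clause can be covered exactly when the clause is satisfied. ◀

Let $w\ge2$ be an integer, and let $n\ge240\,mw\log w$ be a multiple of 3. Put
$$\ell=3w\lceil\log w\rceil,\qquad x_l=(1+1/w)^l\quad(0\le l<\ell).$$
Since $(1+1/w)^w\ge2$, we have $x_{\ell-1}\ge w$. From the instance of Lemma 1 we build a graph as follows.

- Each element $e$ is a vertex of weight 1.
- For each set $A$ and each $e\in A$, there is an *arm* $v_0,\dots,v_{\ell-1}$ with $W(v_l)=w/x_l$. The edge $ev_0$ has length 1, and the edge $v_lv_{l+1}$ has length $x_l/w=x_{l+1}-x_l$.
- The last vertices of the three arms of $A$ are joined in a triangle with edges of length $x_{\ell-1}/w$. These three arms form the *gadget* of $A$.

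This uses $12m+39m\ell\le240\,mw\log w$ vertices, a multiple of 3. Add isolated triangles with unit lengths and unit weights until there are exactly $n$ vertices. Let $d$ be the minimum of $x_{\ell-1}$ and the shortest-path distance. Give every vertex capacity 3 and set $k=n/3$.

All numbers have $O(\ell\log w)$ bits. The instance thus has length $O(n^4)$, and it can be built in time $O(n^\eta)$ for an absolute constant $\eta\ge1$.

▶ **Lemma 2.** *If an exact cover exists, there is a solution of cost at most 1.*

**Proof.** If $A$ is not in the cover, split each of its arms into consecutive triples. If $A$ is in the cover, split each of its three paths $e,v_0,\dots,v_{\ell-2}$ into consecutive triples. Serve every such triple from its middle vertex.

What remains are the top triangles of the sets in the cover and the padding triangles. Serve each from one of its vertices. An element or padding vertex travels at most 1, and a vertex $v_l$ travels at most $x_l/w$. ◀

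▶ **Lemma 3.** *If there is a solution of cost less than $w$, an exact cover exists.*

**Proof.** Give height 0 to the element vertices and height $x_l$ to each $v_l$. Along an edge, the height changes by at most the length of the edge. Every path leaving a gadget passes through an element vertex. Hence $v_l$ is at distance at least $x_l$ from every vertex outside its gadget, and serving it there would cost at least $w$. So all gadget vertices are served inside their own gadget.

A path from an element $e$ to any other vertex outside the arms attached to $e$ must traverse a whole arm. Its length is at least $x_{\ell-1}\ge w$. Thus $e$ is served either at $e$ or in the gadget of a set containing $e$. Padding vertices are served in their own triangle.

Since $n=3k$, every center serves exactly three vertices. A center at an element could serve only that element, so there is no such center. The centers in the gadget of $A$ serve its $3\ell$ vertices, some elements of $A$, and nothing else. By divisibility, they serve either none or all of the elements of $A$. The sets of the latter kind partition $\mathcal U$. ◀

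▶ **Theorem 4.** *Assume ETH. There are constants $c,C>0$ with the following property. Let $\alpha(n)\ge2$ be an integer-valued function computable in time $O(n)$, and put*
$$\mu(n)=\frac{n}{\alpha(n)\log\alpha(n)}.$$
*Suppose that $\alpha(2n)\ge\alpha(n)$ and $\mu(n)\ge C\log n$ for all large $n$. Then no algorithm for CkCW with running time $O(2^{c\mu(n)})$ has ratio $\alpha(n)$ for all large $n$. This holds even on instances of length $O(n^4)$ in which every capacity is 3.*

**Proof.** Set $c=\gamma/1920$ and $C=1920\eta/\gamma$, and suppose that such an algorithm exists. Given a formula with a large number $m$ of clauses, let $n$ be the first number of the form $3\cdot2^i$ with $\mu(n)\ge960m$. By minimality,
$$\mu(n)\le2\mu(n/2)<1920m,\qquad\text{and so}\qquad \log n\le1920m/C.$$

Take $w=\alpha(n)+1$. Then $w\log w\le4\alpha(n)\log\alpha(n)$, so $n\ge240\,mw\log w$ and the construction applies. By Lemmas 1–3, the algorithm returns a solution of cost less than $w$ exactly when the formula is satisfiable. The total time is $O(n^\eta+2^{c\mu(n)})=O(2^{\gamma m})$, contradicting ETH. ◀

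▶ **Theorem 5.** *Under ETH, CkCW has no polynomial-time $o(n/\log^2 n)$-approximation, even when every capacity is 3.*

**Proof.** Such an algorithm would run in time $O(n^q)$ on the instances of Theorem 4, for some constant $q\ge1$. Choose a rational $\epsilon$ with $0<\epsilon\le\min\{1,1/C,c/q\}$, and let
$$\alpha(n)=\max\{2,\lfloor\epsilon n/\lceil\log n\rceil^2\rfloor\}.$$
For large $n$, the algorithm has ratio at most $\alpha(n)$, and we have $\alpha(2n)\ge\alpha(n)$ and $\mu(n)\ge(\log n)/\epsilon$. Hence $\mu(n)\ge C\log n$ and $n^q\le2^{c\mu(n)}$, contradicting Theorem 4. ◀

### Other cost functions

Suppose that the objective is the $p$-norm of the assignment costs, for a fixed $p>1$. The solution of Lemma 2 then has value at most $n^{1/p}$. If there is no exact cover, every solution has value at least $w$. Under ETH, the same argument therefore excludes a polynomial-time ratio of $o(n^{1-1/p}/\log^2 n)$. The corresponding NP-hardness bound in [16] is $n^{1-1/p-\epsilon}$.

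## 4 A matching approximation algorithm

Fix $\delta\in(0,1/2]$, and let $\alpha$ be rational with $n^{1/2+\delta}\le\alpha\le n$. Define
$$\beta=\frac{\alpha}{17},\qquad s=\Big\lfloor\frac{\delta}{5}\log n\Big\rfloor,\qquad \Lambda=2^s,\qquad \kappa=2^{100/\delta},\qquad \theta=\Big\lceil\frac{\Lambda^3n}{\beta}\Big\rceil .$$
Once $n$ exceeds a constant depending only on $\delta$, we have
$$\Lambda\ge24\kappa,\qquad \kappa^{s/2}\ge n^5,\qquad 12\Lambda^9n\le\beta^2,\qquad \Lambda^3\le\beta. \tag{1}$$
The first two inequalities use $s\ge(\delta/10)\log n$. The third uses $\Lambda^9\le n^{9\delta/5}$, and it implies the fourth. Smaller instances are solved by exhaustive search.

We may assume that some distance is positive, and we let $d_{\min}$ be the least positive distance. The algorithm tries each of the at most $n^2$ values $R=W(j)d(j,v)$, one of which is the optimum. Given $R$, let
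$$r_j=\max\{d(j,v):v\in V,\ W(j)d(j,v)\le R\}.$$
If this value is zero, replace it by $d_{\min}/(2\alpha)$. Put $N_j=B(j,r_j)$. Every solution of cost $R$ serves $j$ in $N_j$. Conversely, an assignment with $d(j,h(j))\le\alpha r_j$ for all $j$ has cost at most $\alpha R$.

Call $a_j=\beta r_j$ the *reach* of $j$. Our aim is to serve every $j$ within distance $17a_j$.

Let $D_t=\Lambda^t$. The *class* of $j$ is the integer $t(j)$ with
$$D_{t(j)}\le a_j<D_{t(j)+1}.$$
The *levels* are the integers from $t_0=\min_jt(j)-2$ to $t_1=\max_jt(j)$. Their number is polynomial in $|I|$.

### Reserving helpers

Let $\rho_t=\Lambda^3D_t/\beta$. The level-$t$ *regions* are the connected components of the graph joining all pairs at distance at most $\rho_t$. Since $r_j<D_{t(j)+1}/\beta$,
$$N_j\text{ lies in a single level-}t\text{ region whenever }t\ge t(j)-2. \tag{2}$$

Fix a minimum spanning tree $T$ of $(V,d)$. Each level-$t$ region is spanned by a subtree of $T$ whose edges have length at most $\rho_t$. Call the region *long* if the total length $\lambda$ of this subtree exceeds $D_t$, and *short* otherwise.

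For a long region, take a tour of length $2\lambda$ around the subtree and divide it into $\lceil2\lambda/D_t\rceil\le3\lambda/D_t$ stretches of length at most $D_t$. Allocate each vertex to one stretch that visits it. This partitions the region into level-$t$ *cells*, each of diameter at most $D_t$.

Now go through the cells of all levels in any order. A level-$t$ cell $Q$ considers those of its vertices that have class $t$ or $t+1$ and have not yet been reserved. It reserves the $\theta$ of them with the largest reach, or all of them if there are fewer than $\theta$. Denote this set by $H_Q$.

The sets $H_Q$ are pairwise disjoint. Their members are the *helpers*.

▶ **Lemma 6.** *There are at most $n/\Lambda^3$ helpers. If a level-$t$ cell $Q$ contains a non-helper $j$ of class $t$ or $t+1$, then $|H_Q|=\theta$ and $a_u\ge a_j$ for all $u\in H_Q$.*

**Proof.** The second statement holds because $j$ was available when $H_Q$ was chosen.

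For the first, write $|e|$ for the length of an edge $e$. The total number of cells is at most
$$\sum_t\ \sum_{e\in T:\,|e|\le\rho_t}\frac{3|e|}{D_t}=\frac{3\Lambda^3}{\beta}\sum_{e\in T}\ \sum_{t:\,\rho_t\ge|e|}\frac{|e|}{\rho_t}\le\frac{6\Lambda^3n}{\beta},$$
since each inner sum on the right is geometric and at most 2. As $\theta\le2\Lambda^3n/\beta$, there are at most $12\Lambda^6n^2/\beta^2$ helpers. By (1), this is at most $n/\Lambda^3$. ◀

### Covering the metric with balls

The *scales* of level $t$ are the integers in $I_t=\{ts,\dots,ts+s-1\}$. Thus $D_t\le2^i\le D_{t+1}/2$ for $i\in I_t$.

A *ball of scale $i$* is a set $B(x,r)$ with $3\cdot2^i\le r\le4\cdot2^i$. We regard the scale as part of its description. The ball *cuts* $j$ if $N_j$ meets both the ball and its complement.

Set $g_j=a_j/\Lambda^3$ if $j$ is a helper, and $g_j=a_j$ otherwise. Define
$$\omega_i(j)=\begin{cases}1&\text{if }2^i>g_j,\\ \Lambda^{-2}&\text{if }a_j/\Lambda^2<2^i\le g_j,\\ 0&\text{otherwise.}\end{cases}$$
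The *penalty* of a ball of scale $i$ is the sum of $\omega_i(j)$ over all vertices $j$ that it cuts. Cuts of the first kind will be guessed, and cuts of the second kind will be repaired using helpers.

▶ **Lemma 7.** *In polynomial time one can find, for every level $t$, a family $\mathcal B_t$ of balls with scales in $I_t$ that covers $V$, such that the total penalty $\Phi$ over all levels satisfies*
$$\Phi\le\frac{24\kappa n}{\beta s}.$$

**Proof.** Put $\sigma_i(j)=\omega_i(j)r_j/2^i$. Summing geometric series gives $\sum_i\sigma_i(j)\le4/\beta$ for a non-helper and $\sum_i\sigma_i(j)\le2\Lambda^3/\beta$ for a helper. By Lemma 6,
$$\sum_i\sigma_i(V)\le6n/\beta. \tag{3}$$

*The penalty of one ball.* Let $\pi(x,i)$ be the least penalty of a ball of scale $i$ centered at $x$. It can be computed by inspecting at most $n$ sets. Choose $r$ uniformly from $[3\cdot2^i,4\cdot2^i]$. The ball $B(x,r)$ cuts $j$ only if $|d(x,j)-r|\le r_j$, which has probability at most $2r_j/2^i$. Moreover, $\omega_i(j)>0$ implies $2^i>a_j/\Lambda^3\ge r_j$. Such a vertex can therefore be cut only if $d(x,j)\le5\cdot2^i$. Hence
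$$\pi(x,i)\le2\sigma_i\big(B(x,5\cdot2^i)\big). \tag{4}$$

*Selecting the balls.* Fix a level $t$ and start with the function $\nu=0$ on $V$. For each vertex $v$ in turn, increase $\nu(v)$ as far as the constraints
$$\nu\big(B(x,2^i)\big)\le\pi(x,i)\qquad(x\in V,\ i\in I_t) \tag{5}$$
allow. Afterwards, every vertex belongs to $B(x,2^i)$ for some pair $(x,i)$ whose constraint is tight.

Scan the tight pairs in nonincreasing order of $i$. Keep a pair if its set $B(x,2^i)$ is disjoint from those of the pairs already kept. For each kept pair, put a ball attaining $\pi(x,i)$ into $\mathcal B_t$.

Every tight set $B(x,2^i)$ meets a kept set $B(x',2^{i'})$ with $i'\ge i$, and so lies in $B(x',3\cdot2^{i'})$. Thus $\mathcal B_t$ covers $V$. By tightness and disjointness, its total penalty is at most $\nu(V)$.

*Bounding $\nu(V)$.* For $i\in I_t$, let
$$G_i=\big\{v:|B(v,2^{i+4})|\le\kappa\,|B(v,2^{i-1})|\big\}.$$
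For a fixed $v$, each of the $s$ ratios $|B(v,2^{i+4})|/|B(v,2^{i-1})|$ is at least 1. Their product telescopes and is at most $n^5\le\kappa^{s/2}$. Hence $v\in G_i$ for at least $s/2$ scales, and
$$\nu(V)\le\frac2s\sum_{i\in I_t}\nu(G_i). \tag{6}$$

Let $X_i$ be a maximal subset of $G_i$ with pairwise distances greater than $2^i$. We claim that any vertex $j$ is within distance $5\cdot2^i$ of at most $\kappa$ points of $X_i$. Among these points, let $x_0$ minimize $|B(x_0,2^{i-1})|$. Their balls of radius $2^{i-1}$ are pairwise disjoint, and all lie in $B(x_0,2^{i+4})$. Since $x_0\in G_i$, there are at most $\kappa$ of them.

The balls $B(x,2^i)$ with $x\in X_i$ cover $G_i$. So (5), (4) and the claim give
$$\nu(G_i)\le\sum_{x\in X_i}\pi(x,i)\le2\kappa\,\sigma_i(V).$$
By (6), the penalty of $\mathcal B_t$ is at most $(4\kappa/s)\sum_{i\in I_t}\sigma_i(V)$. Summing over the levels and applying (3) proves the lemma. ◀

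### Guessing a laminar instance

Order each family $\mathcal B_t$ by nonincreasing scale. The level-$t$ *label* of a vertex consists of its level-$t$ region and, if that region is long, the first ball of $\mathcal B_t$ containing the vertex.

Two vertices belong to the same level-$t$ *part* if their labels agree at all levels $t,\dots,t_1$. We also regard $V$ as the only part of level $t_1+1$. A part of level $t\le t_1$ lies in a short region or in a ball of $\mathcal B_t$. Therefore
$$\text{every part of level }t\le t_1\text{ has diameter at most }4D_{t+1}. \tag{7}$$

Call a pair $(j,B)$ *critical* if $B$ is one of the selected balls, $B$ cuts $j$, and its scale $i$ satisfies $2^i>g_j$. Each critical pair contributes 1 to the penalty, so there are at most $\Phi$ of them.

A *guess* states, for every critical pair $(j,B)$, whether the center of $j$ lies in $B$. Let $N'_j$ be the set of vertices of $N_j$ that are consistent with all statements about $j$. We discard the guess if some $N'_j$ is empty. By construction,
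$$\text{a selected ball of scale }i\text{ with }2^i>g_j\text{ contains all or none of }N'_j. \tag{8}$$

For $t\in\{t(j)-1,t(j)\}$, say that $j$ *floats at level $t$* if $N'_j$ lies in one part of level $t+1$ but meets at least two parts of level $t$. A vertex floats at no more than one level.

▶ **Lemma 8.** *The following hold for every guess that is not discarded.*

1. *Each $N'_j$ lies in one part of level $t(j)+1$. If $j$ is a helper, then $N'_j$ lies in one part of level $t(j)-2$. In particular, helpers do not float.*
2. *If $j$ floats at level $t$, then $j$ belongs to a level-$t$ cell, and every level-$t$ part meeting $N'_j$ has diameter at most $8a_j$.*
3. *At most $\theta$ vertices float.*

**Proof.** Every scale $i$ of a level $t\ge t(j)+1$ satisfies $2^i>a_j\ge g_j$. If $j$ is a helper, then $g_j<D_{t(j)-2}$, so $2^i>g_j$ holds at all levels $t\ge t(j)-2$. By (2) and (8), the labels at these levels are constant on $N'_j$. This proves the first statement.

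Suppose that $j$ floats at level $t$. By (2), $N_j$ lies in one level-$t$ region. This region is long, since $N'_j$ carries two different level-$t$ labels. As $j\in N_j$, the vertex $j$ belongs to a cell.

Let $A$ be a level-$t$ part meeting $N'_j$. Let $B$ be the ball in its level-$t$ label, and let $i$ be the scale of $B$. If $2^i>g_j$, then (8) applies to $B$ and to every earlier ball of $\mathcal B_t$. All of $N'_j$ would then have the same level-$t$ label, a contradiction. So $2^i\le g_j=a_j$, and $A\subseteq B$ has diameter at most $8a_j$. This proves the second statement.

Finally, a vertex $j$ that floats at level $t$ is cut by some ball of $\mathcal B_t$. The scale $i$ of this ball satisfies $2^i\ge D_{t(j)-1}>a_j/\Lambda^2$, so $j$ contributes at least $\Lambda^{-2}$ to $\Phi$. By Lemma 7 and (1), the number of floating vertices is at most $\Lambda^2\Phi\le\Lambda^3n/\beta\le\theta$. ◀

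Join two level-$t$ parts if both meet $N'_j$ for some $j$ floating at level $t$. The union of the parts in a connected component is a level-$t$ *block*. Each block lies in a part of level $t+1$. Hence the parts and blocks of all levels form a laminar family.

We give each vertex $j$ a *home* in this family:

- if $j$ is a helper, the part of level $t(j)-2$ containing $N'_j$;
- if $j$ floats at level $t$, the level-$t$ block containing $N'_j$;
- otherwise, the part of level $t(j)-1$ containing $N'_j$.

These sets exist by Lemma 8 and the definition of floating.

▶ **Lemma 9.** *In polynomial time one can decide whether every vertex can be served inside its home without violating capacities. If so, one can find such an assignment with the minimum number of centers.*

**Proof.** For a home $Y$, let $\operatorname{dem}(Y)$ be the number of vertices whose home is contained in $Y$. A set $S$ admits the required assignment if and only if
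$$L(S\cap Y)\ge\operatorname{dem}(Y)\quad\text{for every home }Y. \tag{9}$$
Necessity is clear. For sufficiency, assign the vertices in nondecreasing order of home size. When a vertex with home $Y$ is reached, laminarity shows that all vertices already served in $Y$ have homes contained in $Y$. Thus some capacity in $Y$ remains.

To find $S$, start with the empty set and process the homes in nondecreasing order of size. While the current home $Y$ violates (9), add a vertex $v\in Y\setminus S$ of largest capacity. Report failure if there is none.

Suppose that a feasible set exists. We show that $S$ always remains contained in some minimum feasible set $S^*$. When $Y$ is violated, there is a vertex $u\in(S^*\setminus S)\cap Y$, so the procedure does not fail. If $v\notin S^*$, replace $u$ by $v$ in $S^*$.

Homes containing $Y$ lose no capacity in this exchange, and homes disjoint from $Y$ are unaffected. Homes strictly inside $Y$ are already satisfied by $S$ alone. So $S^*$ remains feasible, and the final set $S$ has minimum size. ◀

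### Repairing the assignment

The diameter of a block may be much larger than the reach of the vertices floating in it. The helpers let us correct this without changing the centers.

▶ **Lemma 10.** *Let $h_0$ serve every vertex inside its home. In polynomial time one can find an assignment $h$ with the same load at every center and with $d(j,h(j))\le17a_j$ for all $j$.*

**Proof.** A vertex $v$ of class $t$ or $t+1$ satisfies
$$r_v<\Lambda^2D_t/\beta\le D_t\le a_v. \tag{10}$$
The home of any vertex $j$ contains the nonempty set $N'_j\subseteq B(j,r_j)$. If $j$ is neither floating nor a helper, (7) therefore gives $d(j,h_0(j))\le r_j+4D_{t(j)}\le5a_j$. If $u\in H_Q$ for a level-$t$ cell $Q$, then (7) and (10) give
$$d(u,h_0(u))\le r_u+4D_{t(u)-1}\le5D_t\le5a_u. \tag{11}$$
So only the floating vertices need repair.

For each level $t$, form a bipartite graph $\Gamma_t$ between the level-$t$ cells and the level-$t$ parts. A cell $Q$ is adjacent to a part $A$ if some $f\in Q$ floats at level $t$ and $N'_f$ meets $A$. Such an edge has two properties.

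- **(a)** Every vertex of $Q$ is within distance $D_t+r_f\le2D_t$ of some vertex of $A$.
- **(b)** We have $|H_Q|=\theta$, and $\operatorname{diam}(A)\le8a_f\le8a_u$ for all $u\in H_Q$.

Property (a) follows from (10). Property (b) follows from Lemmas 6 and 8, because $f$ is a non-helper of class $t$ or $t+1$.

Process the floating vertices one at a time. Suppose that $j$ floats at level $t$. Since $h_0(j)$ lies in the block of $j$, the graph $\Gamma_t$ contains a simple path
$$Q_1,A_1,Q_2,A_2,\dots,Q_q,A_q$$
with $j\in Q_1$ and $h_0(j)\in A_q$.

For each $l$, choose a helper $u_l\in H_{Q_l}$ that has not been used before. This is possible because the sets $H_Q$ are disjoint, each path uses at most one member of each, and there are at most $\theta$ paths in total. Now set
$$h(j)=h_0(u_1),\qquad h(u_l)=h_0(u_{l+1})\quad(1\le l<q),\qquad h(u_q)=h_0(j).$$
This permutes the centers of $j,u_1,\dots,u_q$, so no load changes. Different floating vertices give permutations of disjoint sets. Every vertex that is in none of these sets keeps its center.

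It remains to bound the new distances. Since $j,u_1\in Q_1$, inequalities (10) and (11) give
$$d(j,h(j))\le D_t+5D_t\le6a_j.$$
For $l<q$, go from $u_l$ to $A_l$, across $A_l$, on to $u_{l+1}$, and then to $h_0(u_{l+1})$. By (a), (b), (10) and (11),
$$d(u_l,h(u_l))\le2D_t+8a_{u_l}+2D_t+5D_t\le17a_{u_l}.$$
Finally, $h_0(j)\in A_q$, so $d(u_q,h(u_q))\le2D_t+8a_{u_q}\le10a_{u_q}$. ◀

**Algorithm 1** $\alpha$-approximation for CkCW

```
for each candidate cost R do
    compute the radii, regions, cells and helpers
    compute the ball covers (Lemma 7) and the parts
    for each guess on the critical pairs with all sets N'_j nonempty do
        compute the floating vertices, blocks and homes
        solve the laminar instance (Lemma 9)
        if it has a solution with at most k centers then
            repair the assignment (Lemma 10) and record the result
return the recorded solution of least cost
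```

▶ **Theorem 11.** *Fix $\delta\in(0,1/2]$. For $n^{1/2+\delta}\le\alpha\le n$, CkCW with arbitrary weights and hard capacities has a deterministic $\alpha$-approximation with running time*
$$2^{O(n/(\alpha\log\alpha))}\,|I|^{O(1)}.$$
*The hidden constants depend only on $\delta$.*

**Proof.** Every solution recorded by Algorithm 1 is feasible. Let $(S^*,h^*)$ be an optimal solution. Consider the iteration in which $R$ is its cost and the guess agrees with $h^*$.

In this iteration $h^*(j)\in N'_j$ for all $j$, so $h^*$ serves every vertex inside its home. Lemma 9 therefore opens at most $k$ centers. Lemma 10 then serves each $j$ within distance $17a_j=\alpha r_j$, so the cost is at most $\alpha R$.

There are at most $n^2$ values of $R$. For each there are at most $2^\Phi$ guesses, and each guess takes polynomial time. Since $\kappa$ is a constant and $s=\Omega(\log n)$, Lemma 7 gives $\Phi=O(n/(\alpha\log n))$, which is $O(n/(\alpha\log\alpha))$. ◀

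▶ **Corollary 12.** *For every fixed $\epsilon\in(0,1]$, CkCW can be approximated within $\max\{1,\epsilon n/\log^2n\}$ in time $n^{O(1/\epsilon)}|I|^{O(1)}$.*

**Proof.** For large $n$, apply Theorem 11 with $\delta=1/4$ and a rational $\alpha$ between $\epsilon n/(2\log^2n)$ and $\epsilon n/\log^2n$. The exponent is then $O((\log n)/\epsilon)$. The remaining instances have a bounded number of vertices and are solved exactly. ◀

▶ **Remark.** Theorem 11 achieves any ratio $n^{1-o(1)}$ in time $2^{n^{o(1)}}|I|^{O(1)}$. If such a ratio were NP-hard under polynomial-time reductions, every language in NP could be decided in time $2^{O(N^\epsilon)}$ on inputs of length $N$, for every $\epsilon>0$. Unless this happens, Kumar's bound of $n^{1-\epsilon}$ cannot be raised to $n^{1-o(1)}$ by an NP-hardness proof.

## 5 Conclusion and open problems

Under ETH, the polynomial-time approximation threshold of CkCW is $n/\log^2n$. Every constant multiple of this ratio is achievable, and no asymptotically smaller ratio is. The threshold is the same for uniform capacity 3 as for arbitrary capacities. One logarithm comes from the length of the arms in the reduction, and the other from the number of bits that can be enumerated in polynomial time.

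The lower bound of Theorem 4 also applies when $\alpha\le\sqrt n$, but our algorithm does not. It reserves enough helpers in each cell to repair all floating vertices, and for small $\alpha$ that is too many. We leave open whether time $2^{O(n/(\alpha\log\alpha))}|I|^{O(1)}$ suffices in this range. We also do not determine the exact threshold for the $p$-norm objective.
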